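\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\Large\bfseries Vaccination without supply forecasts in metropolitan areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide vaccine shipments between a capital and its satellite cities in the SIR commuting model of Moschen and Aronna, with a constant night fraction, no births or deaths, and an initially growing epidemic. We construct an explicit rollout that uses neither prevalence data nor any knowledge of future shipments. For every supply schedule and every horizon, its epidemic burden is within a constant factor of the optimum computed with full foresight. The constant depends only on the parameters of the area. The factor tends to one as the delivery rate and the optimal attack rate tend to zero. The rollout specifies when the capital is served first and when each satellite joins it. We also prove a converse. On every other connected commuting graph with at least three cities, there are parameters for which all policies without foresight lose an unbounded factor. The constant-factor guarantee therefore characterizes the metropolitan structure.
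\end{abstract}

\section{Introduction}

A health authority in a metropolitan area must divide each vaccine shipment between the capital and the cities whose residents commute to it. It usually knows little about current prevalence, and even less about the shipments to come. A dose cannot be taken back, so an allocation that suits today's stock may prove wrong a month later. This raises the question of whether a single order of vaccination can perform well whatever the future supply.

For a fixed stock, the classical approach is to minimize the reproduction number. May and Anderson (1984) studied a city surrounded by villages~\cite{may}, Ball et al.\ (1997) studied equalizing strategies under local and global mixing~\cite{ball}, and Hill and Longini (2003) formulated the problem for general contact matrices~\cite{hill}. Duijzer et al.\ (2016) solved the cases of two groups and of separable mixing~\cite{duijzer}. Whether the optimal allocations can be reached one dose at a time was discussed by Cairns (1989)~\cite{cairns}. Delmas et al.\ (2023) gave examples where they can, including a homogeneous assortative model, and examples where they cannot~\cite{ddz}. Wallinga et al.\ (2010) proposed allocating successive batches according to their effect on the reproduction number~\cite{wallinga}. Such criteria do not bound the number of infections during a campaign. In fact, Keeling and Shattock (2012) showed that the allocation minimizing the final size can jump as the stock grows~\cite{keeling}.

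For the dynamic problem, rigorous results mostly concern timing. Early vaccination was shown to be optimal by Behncke (2000) for one population~\cite{behncke} and by Penn and Donnelly (2023) for several~\cite{penn}. Almeida et al.\ (2026) reduced the dynamic problem to a static one when the whole stock can be used at the start~\cite{almeida}. When the supply arrives gradually, its spatial allocation is usually computed numerically, as in Lemaitre et al.\ (2022)~\cite{lemaitre}.

Moschen and Aronna (2024) formulated the metropolitan problem with linear costs, weekly shipments and local capacities~\cite{source}. In their simulations the capital is vaccinated first, and the satellites join once its susceptible fraction has fallen far enough. They identified two obstacles to using the optimal control: the dimension of the problem, and the difficulty of observing the epidemic state. They later proved that optimal controls are bang-bang between deliveries~\cite{bang}. That theorem leaves the switching times, and hence each city's share of a shipment, undetermined.

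In this work we give the shares by a formula and compare the resulting policy with all admissible controls of the nonlinear problem. We know of no earlier guarantee of this kind for the metropolitan model.

\subsection{Contributions}

Our results concern the model of Section~\ref{sec:methods}, started above the epidemic threshold.

\begin{itemize}
\item In a metropolitan area, the allocations minimizing the reproduction number are explicit and nested in the budget (Theorem~\ref{thm:static}).
\item Following these allocations keeps the epidemic burden within a constant factor of the dynamic optimum, uniformly in the supply, the horizon and the initial infections. The factor tends to one for slow deliveries and small attack rates (Theorem~\ref{thm:main}). For uniform data, a supply bounded away from full coverage and a small attack rate, the policy is exactly optimal (Theorem~\ref{thm:exact}).
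\item No other connected commuting graph on at least three cities admits, for all parameter values, a constant-factor policy without foresight (Theorem~\ref{thm:converse}).
\end{itemize}

The equalizing principle behind the first item is classical~\cite{may,ball}. The main new tool is an exact identity for the growth of the epidemic under an arbitrary control (Lemma~\ref{lem:identity}).

\section{Methods}\label{sec:methods}

\subsection{Epidemiological modeling}

There are $K$ cities, with population shares $n_i>0$ summing to one. We write $\av z=\sum_i n_iz_i$. Products, quotients, inequalities and functions of vectors are taken componentwise.

A fraction $p_{ij}$ of city $i$ works in city $j$. The matrix $P=(p_{ij})$ is stochastic and has a positive diagonal. Given transmission rates $\beta_i>0$ and a night fraction $\alpha\in(0,1)$, the force of infection is $\lambda=BI$, where
\[
(BI)_i=\alpha\beta_iI_i+(1-\alpha)\sum_j\beta_jp_{ij}\frac{\sum_kp_{kj}n_kI_k}{\sum_kp_{kj}n_k}.
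\]
The matrix $B$ is nonnegative. It is self-adjoint and positive definite for the inner product $\av{zz'}$. The susceptible, infectious and vaccinated fractions satisfy
\begin{equation}\label{eq:model}
\dot S=-S\lambda-v,\qquad \dot I=S\lambda-\gamma I,\qquad \dot V=v,
\end{equation}
with $S(0)=s>0$, $0\ne I(0)\ge0$, $s+I(0)\le\one$ and $V(0)=0$. This is the model of~\cite{source}, with the effective vaccination rate $v_i=u_iS_i$ as the control. As in~\cite{bang}, we take $\alpha$ constant and omit births and deaths.

\begin{assumption}[Metropolitan area~\cite{source}]\label{ass:metro}
City $1$ is the capital, and $p_{11}=1$. For $i\ge2$, $p_{i1}>0$ and $p_{i1}+p_{ii}=1$.
\end{assumption}

Under this assumption, put $p_i=p_{i1}$. Then $B$ is diagonal plus rank one:
\[
BI=dI+\kappa p\av{pI},\qquad \kappa=\frac{(1-\alpha)\beta_1}{\av p},\qquad d_i=\bigl(1-(1-\alpha)p_i\bigr)\beta_i .
\]

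\subsection{The effective reproduction number}

For a susceptible profile $x\ge0$, let $\rho(x)$ be the spectral radius of $B\diag(x)$. The effective reproduction number is $\rho(x)/\gamma$, and
\begin{equation}\label{eq:rayleigh}
\rho(x)=\max_{y\ne0}\frac{\av{xy^2}}{\av{yB^{-1}y}}.
\end{equation}
Set $r_0=\rho(s)$. For $0<r\le r_0$, let $\ell=\ell(r)$ be the smallest solution of the scalar equation
\begin{equation}\label{eq:level}
\kappa\Bigl\langle\frac pd\,(y-p)\Bigr\rangle=1,\qquad
y_i=\min\Bigl\{\max(\ell,p_i),\ \frac{p_ir}{(r-d_is_i)_+}\Bigr\},
\end{equation}
where division by zero gives $+\infty$.

\begin{theorem}\label{thm:static}
Under Assumption~\ref{ass:metro}, for each budget $b\in[0,\av s]$ the problem
\[
\min\{\rho(x):\ 0\le x\le s,\ \av{s-x}\le b\}
\]
has a unique solution $x(b)$. It uses the whole budget, and each of its components is nonincreasing in $b$. For $b<\av s$, with $r=r(b)$ the minimum value,
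\begin{equation}\label{eq:fill}
x_i(b)=\min\Bigl\{s_i,\ \frac r{d_i}\Bigl(1-\frac{p_i}{\ell(r)}\Bigr)_+\Bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:static}. The vector $y$ is the force of infection in the dominant mode. It takes the same value $\ell$ in all partly vaccinated cities.

\subsection{Vaccination and optimal control problem}

A \emph{supply} is a nondecreasing Lipschitz function $D$ with $D(0)=0$. We denote its Lipschitz constant by $\delta$. For the weekly deliveries of~\cite{source}, $\delta$ is the largest shipment as a fraction of the population. Given capacities $v_i^{\max}>0$, a measurable control is \emph{admissible} if
\[
0\le v\le v^{\max},\qquad S\ge0,\qquad \av{V(t)}\le D(t).
\]
For a horizon $T\in(0,\infty]$, the \emph{burden} and the \emph{attack rate} of $v$ are
\[
H_T(v)=\int_0^T\av{I}\,dt,\qquad a=\av{I(0)}+\int_0^T\av{S\lambda}\,dt .
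\]
The cost in~\cite{source} is $J=c_v\av{V(T)}+c_hr_hH_T$, where $c_v$ is the price of a dose and $c_hr_h$ is the daily hospital cost per infectious person. We work with $H_T$ and return to $J$ in Remark~\ref{rem:cost}.

We now define the policy. Let $\Lambda$ be the Lipschitz constant of $b\mapsto x(b)$ in the maximum norm. By monotonicity, $\Lambda\le1/\min_in_i$. Put $\nu=\min_iv_i^{\max}/\Lambda$ and
\[
b(t)=\min\Bigl\{\av s,\ \min_{0\le\tau\le t}\bigl[D(\tau)+\nu(t-\tau)\bigr]\Bigr\}.
\]
Thus doses are released as they arrive, at speed at most $\nu$. The \emph{rollout} is the control
\begin{equation}\label{eq:rollout}
v_i^*(t)=-\frac{d}{dt}\,x_i(b(t)),
\end{equation}
stopped in city $i$ if that city runs out of susceptibles. It is admissible. It depends only on the parameters of the area, on $s$, and on the deliveries received so far. A star marks its trajectory.

\section{Results}

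\subsection{Performance of the rollout}

Let $\ell_0=\max_ip_ir_0/(r_0-d_is_i)$, and let $M$ be an upper bound for all of
\begin{equation}\label{eq:M}
p_i^{-1},\quad d_i^{\pm1},\quad \kappa^{\pm1},\quad \gamma^{\pm1},\quad 1/v_i^{\max},\quad \ell_0,\quad \Lambda,\quad I_i(0)/\av{I(0)} .
\end{equation}
The last ratio is at most $1/n_i$. Hence, for a given area, one value of $M$ serves for all initial infections.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:metro} holds and that $r_0>\gamma$. There is a constant $C$, depending only on $M$, such that the following holds for every supply, every $T\in(0,\infty]$ and every admissible control $v$ with attack rate $a$.
\begin{enumerate}
\item[(i)] $H_T(v^*)\le C\,H_T(v)$.
\item[(ii)] $H_T(v^*)\le\bigl(1+C(\delta+a)^{1/13}\bigr)H_T(v)$.
\item[(iii)] If $H_T(v)\le H_T(v^*)$ and $aT\le1$, then $\av{|V(t)-V^*(t)|}\le C(\delta+a)^{3/13}$ at every time $t$ with $H_t(v^*)\le\frac12H_T(v^*)$.
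\end{enumerate}
\end{theorem}

The proofs of the theorems of this section are in Appendix~\ref{app:proofs}. The competitor $v$ may be chosen with full knowledge of $D$, $T$ and $I(0)$, and it may stockpile doses.

Part (ii) assumes no relation between $a$, $\delta$ and $T$. It therefore covers long campaigns in which immunity from infection changes the burden by a large factor, so that the linearized model does not apply. Part (iii) describes the optimal controls themselves. For slow deliveries and contained outbreaks, they follow~\eqref{eq:fill} at least until half of the rollout's burden has accrued.

\begin{remark}[Cost of vaccines]\label{rem:cost}
If $v$ uses $q$ doses by time $T$, it is admissible on $[0,T]$ for the supply $\min(D,q)$. The rollout for this supply uses at most $q$ doses. Hence (i) and (ii) also hold for $J$, with $v^*$ stopped after $q$ doses. Up to the stated factors, minimizing $J$ reduces to choosing the single number $q$.
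\end{remark}

\subsection{Priority of the capital}

\begin{corollary}\label{cor:capital}
Under Assumption~\ref{ass:metro}, the rollout gives its first doses only to the capital if
\begin{equation}\label{eq:first}
d_is_i<(1-p_i)r_0+p_id_1s_1\qquad\text{for all }i\ge2 .
\end{equation}
If the reverse strict inequality holds for some $i$, the capital receives none of the first doses. Whenever $0<x_1<s_1$,
\begin{equation}\label{eq:capital}
x_i=\min\Bigl\{s_i,\ \frac{(1-p_i)r+p_id_1x_1}{d_i}\Bigr\}.
\end{equation}
If $0<x_1(b)<s_1$ for all $0<b<\av s$, then $\ell_0$ and $\Lambda$ are bounded in terms of $n_1$ and the bounds on $d_i^{\pm1}$ and $\kappa^{\pm1}$.
\end{corollary}

In this last case, $\ell_0$ and $\Lambda$ introduce no dependence on the number or the sizes of the satellites into Theorem~\ref{thm:main}.

Consider the two-city experiment of~\cite{source}, with $\beta=(0.25,0.18)$, $\alpha=0.64$, $p_2=0.2$ and $n_1=10n_2$. For nearly equal $s_1$ and $s_2$, the rollout serves only the capital until $y_1=y_2$, that is, until
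\[
\frac{x_1}{s_2}=\frac{B_{22}-B_{12}}{B_{11}-B_{21}}\approx0.72 .
\]
It then vaccinates both cities and keeps this ratio fixed. This agrees qualitatively with the computed optimum in~\cite{source}, although we do not claim that the experiment lies in the asymptotic regime of part (ii).

\subsection{Uniform transmission rates}

For equal transmission rates, the simulations in~\cite{source} return a uniform allocation. The next result proves its global optimality for small attack rates, with no restriction on $\delta$.

\begin{theorem}\label{thm:exact}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\beta_i$, $v_i^{\max}$, $s_i$ and $I_i(0)$ do not depend on $i$, and that $D\le\frac9{10}\av s$. Then $v^*$ vaccinates all cities at the same rate per inhabitant. There is $c>0$, depending only on $M$, such that $v^*$ minimizes $H_T$ over all admissible controls whenever its attack rate is at most $c$.
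\end{theorem}

\subsection{Other commuting networks}

The \emph{commuting graph} has an arc $i\to j$ when $i\ne j$ and $p_{ij}>0$. We call it connected if the underlying undirected graph is connected. A connected graph is \emph{metropolitan} if all its arcs end at the same city, which is Assumption~\ref{ass:metro} up to relabeling.

A \emph{policy without foresight} assigns an admissible control to each supply, so that two supplies agreeing on $[0,t]$ receive controls agreeing on $[0,t]$. Such a policy may use all the parameters, the horizon and the exact epidemic state.

\begin{theorem}\label{thm:converse}
Let $G$ be a connected commuting graph on $K\ge3$ cities that is not metropolitan. Fix $\alpha$, $\gamma$, $v^{\max}$ and $\delta>0$. There are a matrix $P$ with graph $G$, vectors $n,\beta,s$ with $r_0>\gamma$, and constants $c,C>0$ with the following property. Let $I(0)=\iota\one$ with $\iota>0$ small enough, and let $C\log(1/\iota)\le T\le\infty$. For every policy without foresight, there are a $\delta$-Lipschitz supply and an admissible control $v$, of attack rate at most $\iota^{1/2}$, such that the burden of the policy is at least $\iota^{-c}H_T(v)$.
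\end{theorem}

Together with Theorem~\ref{thm:main}(i), this gives the characterization.

\begin{corollary}
A connected commuting graph on at least three cities is metropolitan if and only if, for every choice of parameters with $r_0>\gamma$, some policy without foresight stays within a bounded factor of the optimal burden, uniformly in $I(0)$, $D$ and $T$.
\end{corollary}

\section{Discussion}

Assumption~\ref{ass:metro} was introduced in~\cite{source} as an approximation to mobility data. It turns out to be exactly the condition on the commuting graph under which supply forecasts are always worth at most a constant factor. It also yields a policy that needs only scalar equations and no monitoring of infections.

The results have limits. The constant $C$ can be large, especially when commuting is weak, and we have not optimized the exponent $1/13$. For large attack rates we prove only the constant factor. The jumps found in~\cite{keeling} suggest that no fixed order is asymptotically optimal there. Theorem~\ref{thm:converse} exhibits bad parameters on each non-metropolitan graph, and does not say that all parameters are bad. A time-periodic $\alpha$, demography and imperfect vaccines are not covered.

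\appendix

\section{The static problem}\label{app:static}

Except in the proof of Theorem~\ref{thm:converse}, Assumption~\ref{ass:metro} is in force. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$ and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Scale the Perron vector $y$ of $B\diag(s)$ so that $\kappa\av{psy}=r_0$. Then $r_0y=dsy+r_0p$, so $y=pr_0/(r_0-ds)$, and~\eqref{eq:level} holds at $(r,\ell)=(r_0,\ell_0)$. The left side of~\eqref{eq:level} is continuous and nondecreasing in $\ell$, is nonincreasing in $r$, and vanishes for $\ell\le\min_ip_i$. Hence $\ell(r)$ exists, lies in $(\min_ip_i,\ell_0]$, and is nondecreasing in $r$. The vector $x$ defined by the right side of~\eqref{eq:fill} is therefore nondecreasing in $r$.

By~\eqref{eq:level} and~\eqref{eq:fill},
\begin{equation}\label{eq:eigen}
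x=\frac rd\Bigl(1-\frac py\Bigr),\qquad B(xy)=ry,\qquad Q:=\av{yB^{-1}y}=\frac{\av{xy^2}}r=\Bigl\langle\frac{y(y-p)}d\Bigr\rangle .
\end{equation}
Since $y>0$, we have $\rho(x)=r$. If $y_i<\ell$ then $x_i=s_i$, and if $y_i>\ell$ then $x_i=0$. Thus $(y^2-\ell^2)(x'-x)\ge0$ whenever $0\le x'\le s$. With~\eqref{eq:rayleigh}, this gives
\begin{equation}\label{eq:cert}
\av{y^2(x'-x)}\ge\ell^2\av{x'-x},\qquad \rho(x')\ge\frac{\av{x'y^2}}{Q}\ge r+\frac{\ell^2}Q\av{x'-x}.
\end{equation}

For $b=\av s$ the only minimizer is $0$, since $B$ has a positive diagonal. Let $b<\av s$, let $r\in(0,r_0]$ be the minimum value, and let $x'$ be a minimizer. Every minimizer uses the whole budget, because $\rho$ is homogeneous. By~\eqref{eq:cert}, $\av x\ge\av{x'}$. So $x$ is feasible, hence a minimizer, and $\av x=\av{x'}$. Equality then holds in~\eqref{eq:cert}, so $y$ attains the maximum in~\eqref{eq:rayleigh} for $x'$. Therefore $x'y=rB^{-1}y=xy$, and $x'=x$. Finally, $r(b)$ is nonincreasing, and hence so is $x(b)$.
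\end{proof}

We record some consequences. Define
\[
\psi=\frac y{\sqrt Q},\qquad \phi=B^{-1}\psi=\frac{x\psi}r=\frac{y-p}{d\sqrt Q},\qquad m=\frac{\psi^2}d,\qquad h=\av\phi ,
\]
so that $\av{\phi\psi}=1$. We have $p\le y\le\max(1,\ell_0)$, and~\eqref{eq:level} gives $Q\ge1/\kappa$ and $h\sqrt Q\ge1/\kappa$. Hence $\ell,y_i,Q,\psi_i,m_i,h\asymp1$. Applying~\eqref{eq:cert} at two budgets gives $|r(b)-r(b')|\asymp|b-b'|$. Since $p/y=1-dx/r$, on the range $r\ge\gamma/2$ the quantities $x,y,Q,\psi,\phi,m,h$ are $C$-Lipschitz in the maximum norm, as functions of $b$ or of $r$. On that range we also have $\av x\ge c$, because $\av{x\psi^2}=r$.

\begin{proof}[Proof of Corollary~\ref{cor:capital}]
For small $b>0$ we have $x>0$, so every vaccinated city has $y_i=\ell=\max_jy_j$. As $b\to0$, $y$ tends to $pr_0/(r_0-ds)$. Inequality~\eqref{eq:first} says that the first component of this limit exceeds the $i$th. This proves the first two claims.

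If $0<x_1<s_1$, then $r/\ell=r-d_1x_1$, and~\eqref{eq:fill} becomes~\eqref{eq:capital}. In that case $\max_iy_i=y_1=\ell\le1+d_1/(\kappa n_1)$ by~\eqref{eq:level}, and letting $b\to0$ bounds $\ell_0$. As functions of $b$, $r$ is $\kappa\ell_0^2$-Lipschitz by~\eqref{eq:cert} and $x_1$ is $(1/n_1)$-Lipschitz. So~\eqref{eq:capital} bounds $\Lambda$.
\end{proof}

\section{Growth estimates for an arbitrary control}

From now on, the quantities of Appendix~\ref{app:static} are evaluated at $b(t)$. The function $f(t)=r(b(t))-\gamma$ is nonincreasing. For an admissible control $v$, put
\[
X=\av I,\qquad A=\int_0^tS\lambda\,d\tau,\qquad \sigma=b-\av V .
\]
Let $\theta=\kappa\av{pI}>0$ be the daytime force of infection in the capital, and set
\[
z=\frac\lambda\theta=p+\frac{dI}\theta,\qquad \xi=\log\frac zy,\qquad g=\kappa\av{pSz},
\]
\[
Z=\theta\sqrt Q\,e^{\av{m\xi}},\qquad E=\frac1Q\Bigl\langle\frac{p(z-y)^2}{dz}\Bigr\rangle .
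\]
Here $Z$ measures the size of the epidemic, and $E$ measures the distance of its profile from the dominant mode of the rollout. The following identity is in the spirit of Picone's identity and of the relative entropy method~\cite{mmp}.

\begin{lemma}\label{lem:identity}
While $b(t)<\av s$, we have almost everywhere
\begin{equation}\label{eq:identity}
\frac{\dot Z}Z=f+\av{\psi^2(S-x)}+gE+\av{\dot m\,\xi},\qquad
\av{\psi^2(S-x)}\ge\frac{\ell^2}Q\sigma-\av{\psi^2A}.
\end{equation}
Moreover $0\le E\le1$, $Z\asymp X$, $c\av S\le g\le C$, and
\begin{equation}\label{eq:close}
\av{|z-y|}+\av{|\xi|}\le C\sqrt E,\qquad \av{|I-Z\phi|}\le C\sqrt E\,Z .
\end{equation}
\end{lemma}

\begin{proof}
From~\eqref{eq:model}, $\dot\theta=(g-\gamma)\theta$ and $\dot z=dSz-g(z-p)$. That is,
\begin{equation}\label{eq:z}
dS=g\Bigl(1-\frac pz\Bigr)+\frac{\dot z}z .
\end{equation}
Both $\av{pz/d}$ and $\av{py/d}$ equal the constant $1/\kappa+\av{p^2/d}$. Writing $y^2/z=(z-y)^2/z+2y-z$, we obtain
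\[
\av{m(1-p/z)}=1-E,\qquad \av{m\dot y/y}=\frac{\dot Q}{2Q}.
\]
Multiplying~\eqref{eq:z} by $m$ and averaging gives $\av{m\dot z/z}=\av{\psi^2S}-g(1-E)$. Substitute these relations and $\av{\psi^2x}=r$ into
\[
\frac{\dot Z}Z=g-\gamma+\frac{\dot Q}{2Q}+\av{\dot m\,\xi}+\av{m\dot z/z}-\av{m\dot y/y}.
\]
This yields the identity. The inequality in~\eqref{eq:identity} is~\eqref{eq:cert} applied to $x'=S+A=s-V$.

Since $z\ge p$, we have $1-E\ge0$. The bounds $z\ge p$ and $\av z\le C$ give the bounds on $g$. By Cauchy--Schwarz they also give $\av{|z-y|}\le C\sqrt E$. As $|\xi|\le|z-y|/p$, it follows that $\av{|\xi|}\le C\sqrt E$ and $Z\asymp\theta\asymp X$. For the last estimate, compare $I=\theta(z-p)/d$ with $Z\phi=\theta e^{\av{m\xi}}(y-p)/d$.
\end{proof}

The next lemma is a scalar form of the principle that cumulative infections can be compared even when prevalences cannot; see~\cite{penn,almeida}.

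\begin{lemma}\label{lem:compare}
Let $F$ be continuous and nonincreasing on $[t_0,T]$.
\begin{enumerate}
\item[(a)] Let $\Psi$ be locally Lipschitz, and let $Y_1,Y_2$ be $C^1$ and vanish at $t_0$. If $\dot Y_j-\int_{t_0}^tF\,dY_j+\Psi(Y_j)$ is at all times at least as large for $j=1$ as for $j=2$, then $Y_2\le Y_1$.
\item[(b)] Let $Z_1,Z_2>0$ be absolutely continuous, and put $Y_j=\int_{t_0}^tZ_j$. Suppose that
\[
\dot Z_1/Z_1\ge F-k_1Y_1-e_1,\qquad \dot Z_2/Z_2\le F-k_2Y_2+e_2,
\]
with constants $k_j>0$ and integrable functions $e_j\ge0$. Then
\[
Y_2\le\Gamma\exp\Bigl(\int_{t_0}^T(e_1+e_2)\Bigr)Y_1,\qquad \Gamma=\max\Bigl\{\frac{k_1}{k_2},\frac{Z_2(t_0)}{Z_1(t_0)}\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Delta=Y_2-Y_1$. Integration by parts gives
\[
\dot\Delta\le F\Delta+\int_{t_0}^t\Delta\,d(-F)+\Psi(Y_1)-\Psi(Y_2).
\]
The measure $d(-F)$ is nonnegative. So on a bounded interval, wherever $\Delta>0$, the right side is at most a constant times $\max_{[t_0,t]}\Delta_+$. Gronwall's inequality gives $\Delta_+=0$.

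(b) Put $\tilde Z_1=\Gamma Z_1\exp\int_{t_0}^te_1$ and $\tilde Z_2=Z_2\exp(-\int_{t_0}^te_2)$. Their integrals satisfy $\tilde Y_1\ge\Gamma Y_1$ and $\tilde Y_2\le Y_2$. Hence the derivative of $\tilde Z_j$ is at least $(F-k_2\tilde Y_j)\tilde Z_j$ for $j=1$, and at most this for $j=2$. Also $\tilde Z_1(t_0)\ge\tilde Z_2(t_0)$. Integrate and apply (a) with $\Psi(Y)=k_2Y^2/2$. We get $\tilde Y_2\le\tilde Y_1$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:linear}
Freeze $x,\psi,r$ at a budget below $\av s$. Let $\tilde I\ge0$ solve the linear system $\frac d{dt}\tilde I=xB\tilde I-\gamma\tilde I$ for $t\ge t_1$, with $B\tilde I(t_1)\le\Gamma\psi$. For any admissible trajectory, $U=(\tilde I-I)_+$ satisfies
\[
\av{U(t)}\le Ce^{(r-\gamma)(t-t_1)}\Bigl(\av{U(t_1)}+\Gamma\int_{t_1}^t\av{(x-S)_+}\,d\tau\Bigr).
\]
\end{lemma}

\begin{proof}
By comparison for cooperative linear systems, $B\tilde I\le\Gamma e^{(r-\gamma)(t-t_1)}\psi$. Also
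\[
xB\tilde I-SBI\le(x-S)_+B\tilde I+\min(x,S)B(\tilde I-I)\le(x-S)_+B\tilde I+xBU .
\]
The last expression is nonnegative, so it bounds $\dot U+\gamma U$ almost everywhere. Multiply by $\psi$, average, use $\av{\psi xBU}=r\av{\psi U}$, and integrate.
\end{proof}

\section{Proofs of the dynamic results}\label{app:proofs}

Write $H_t=H_t(v)$ and $H_t^*=H_t(v^*)$; both are at most $1/\gamma$. For the rollout we use $\Pi=\av{\psi I^*}\asymp X^*$. Since $\av{\psi x\lambda^*}=r\Pi$,
\begin{equation}\label{eq:Pi}
\dot\Pi=f\Pi-\av{\psi(x-S^*)\lambda^*}+\av{\dot\psi I^*}.
\end{equation}
Until $S_i^*$ vanishes, it equals $x_i-A_i^*$, and the derivative of $S_i^*\exp\int_0^t\lambda_i^*$ is at most $\dot x_i$. Hence, at all times,
\begin{equation}\label{eq:Sstar}
x-A^*\le S^*\le x\exp\Bigl(-\int_0^t\lambda^*\Bigr).
\end{equation}
In particular $S^*(t)\le x(\tau)$ for $t\ge\tau$. If $b(\tau)<\av s$, differentiating $\av{\psi(\tau)I^*(t)}$ in $t$ therefore gives
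\begin{equation}\label{eq:frozen}
X^*(t)\le CX^*(\tau)e^{f(\tau)(t-\tau)}\qquad(t\ge\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $T_0\le\infty$ be the first time at which $r=\gamma/2$, and work first on $[0,T_0]$. Whenever $b<\min(D,\av s)$ we have $\dot b=\nu$, and this lasts for a total time of at most $1/\nu$. Hence $\int\sigma_-\,dt\le C$. Since $\av A\le CH_t$, Lemma~\ref{lem:identity} gives
\[
\dot Z/Z\ge f-C\int_0^tZ-C(\sigma_-+\dot b).
\]
Since $\lambda_i^*\ge cX^*$ and $H^*_t\le1/\gamma$, \eqref{eq:Sstar} gives $x-S^*\ge cH_t^*x$. So~\eqref{eq:Pi} yields
\begin{equation}\label{eq:crude}
\dot\Pi/\Pi\le f-c\int_0^t\Pi+C\dot b .
\end{equation}
Lemma~\ref{lem:compare}(b) now shows that $H_t^*\le CH_t$ for $t\le T_0$.

If $T>T_0$, then~\eqref{eq:frozen} gives $H_T^*\le H_{T_0}^*+CX^*(T_0)\min(T,1)$. Here $X^*(T_0)\le X(0)+CH^*_{T_0}$. Also $X(0)\min(T,1)\le CH_T$, because $X(t)\ge X(0)e^{-\gamma t}$. This proves (i).
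\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put
\[
\eps=(\delta+a)^{1/13},\qquad \eta=\eps^2,\qquad t_0=\eps^{-1},\qquad w=\eps^{-6}.
\]
By (i), we may assume that $\eps$ is smaller than a constant depending on $M$. Then $\delta\le\nu$, so $b=\min(D,\av s)$, $\dot b\le\delta$ and $\sigma\ge0$. By (i) again, on $[0,T]$ the quantities $X$, $\av A$, $H_t$ and their starred versions are at most $Ca$.

\medskip\noindent\emph{Step 0: removing the tail.}
Let $T_1\le\infty$ be the first time at which $f=-\eta$, and suppose it is finite. Since $f(0)>0$ and $|\dot f|\le C\delta$, we have $f\le0$ on an interval of length $c\eta/\delta$ ending at $T_1$. By~\eqref{eq:frozen}, $X^*\ge cX^*(T_1)$ on that interval, and
\begin{equation}\label{eq:tail}
\int_{T_1}^\infty X^*\le\frac{CX^*(T_1)}\eta\le\frac{C\delta}{\eta^2}H^*_{T_1}\le C\eps H^*_{T_1}.
\end{equation}
Keeping $\eps$ fixed, it therefore suffices to treat finite horizons not exceeding $\min(T,T_1)$. So we assume that $T<\infty$ and that $f\ge-\eta$ on $[0,T]$.

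For $\tau\le t\le T$, both $|f(\tau)|$ and $|f(t)|$ are at most $f(\tau)+2\eta$. Let $k\asymp1$ be the value of $\av{x\psi^3}=r\av{\psi^2\phi}$ at $r=\gamma$. By Lipschitz continuity in $r$,
\begin{equation}\label{eq:kernel}
\bigl|\av{x(t)\psi(t)^2\psi(\tau)}-k\bigr|+\bigl|\gamma\av{\psi(t)^2\phi(\tau)}-k\bigr|\le C\bigl(f(\tau)+2\eta\bigr).
\end{equation}

\medskip\noindent\emph{Step 1: early times.}
Apply Lemma~\ref{lem:linear} with $x=s$, $\tilde I(0)=I(0)$ and $\Gamma=CX(0)$. We have $I,I^*\le\tilde I$ and $\av{\tilde I}\asymp X(0)e^{f(0)t}$. Along both trajectories, $\av{s-S}\le\delta t+Ca$. Since $w(\delta w+a)\le C\eps$,
\begin{equation}\label{eq:early}
\av{|I-I^*|}\le C\eps X^*\qquad\text{for }t\le\min(T,2w).
\end{equation}
This proves (ii) if $T\le2w$. From now on let $T>2w$, and put $Y=\int_{t_0}^tZ$ and $Y^*=\int_{t_0}^t\Pi$.

\medskip\noindent\emph{Step 2: an upper bound for the rollout.}
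We use a Doeblin contraction argument. Let $\zeta=\lambda^*/\psi$ and $\bar\zeta=\kappa\av{p(y-p)\zeta/d}$. By~\eqref{eq:level}, $\bar\zeta$ is a weighted mean of the $\zeta_i$. From $\dot\lambda^*=B(S^*\lambda^*)-\gamma\lambda^*$, \eqref{eq:eigen} and~\eqref{eq:Sstar},
\[
\dot\zeta_i=f\zeta_i+\frac{rp_i}{y_i}(\bar\zeta-\zeta_i)+O\bigl((\delta+\max_jA_j^*)\max_j\zeta_j\bigr).
\]
Since $rp_i/y_i\ge c$, the ratio $R=\max_i\zeta_i/\min_i\zeta_i$ satisfies almost everywhere
\[
\dot R\le-c(R-1)+C(\delta+\max_jA_j^*)R^2 .
\]
By~\eqref{eq:M}, $R(0)\le C$. As long as $R\le2R(0)$, we have $\lambda_j^*\le CX^*$, and hence $A_j^*\le Ca$. Therefore $R$ never reaches $2R(0)$, and $R-1\le C(e^{-ct}+\delta+a)$. Now $\Pi=\av{\phi\psi\zeta}$ is also a weighted mean of the $\zeta_i$. By the Sherman--Morrison formula, $B^{-1}$ is bounded by $C$ in the maximum norm. Thus, componentwise,
\begin{equation}\label{eq:profile}
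\lambda^*=(1+O(\eps))\Pi\psi,\qquad I^*=\Pi(\phi+O(\eps))\qquad(t\ge t_0).
\end{equation}

Equation~\eqref{eq:Pi} gives $\dot\Pi\ge(f-C\eps^{13})\Pi$. Integrating,
\[
\int_{t_0}^t(f+2\eta)\Pi\le\Pi(t)+C\eta Y^*(t).
\]
By~\eqref{eq:Sstar} and~\eqref{eq:profile}, $x-S^*\ge(1-C\eps)\,x\int_{t_0}^t\Pi\psi$. With~\eqref{eq:kernel}, these two estimates give $\av{\psi^2(x-S^*)}\ge(k-C\eps)Y^*-C\Pi$. Differentiating $\av{\psi B^{-1}\psi}=1$ gives $\av{\dot\psi\phi}=0$. So~\eqref{eq:Pi} and~\eqref{eq:profile} yield
\begin{equation}\label{eq:upper}
\dot\Pi/\Pi\le f-(k-C\eps)Y^*+C\Pi+C\eps\dot b\qquad(t\ge t_0).
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound for the competitor.}
We have $\av S=\av x+\sigma-\av A\ge c$, so $g\ge c$. By~\eqref{eq:close}, $|\av{\dot m\xi}|\le C\dot b\sqrt E\le\frac12gE+C\delta\dot b$. Lemma~\ref{lem:identity} then gives, on $[0,T]$,
\begin{equation}\label{eq:gain}
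\dot Z/Z\ge f-\av{\psi^2A}+c(\sigma+E)-C\delta\dot b\ge f+c(\sigma+E)-C\eps^{13}.
\end{equation}
In particular $\dot Z\ge-2\eta Z$, so $\int_0^{t_0}Z\le CZ(t_0)/\eps$. Multiplying~\eqref{eq:gain} by $Z$ and integrating gives
\begin{equation}\label{eq:energy}
Z(t_0)+\int_{t_0}^t(f+2\eta+E)Z\le C\bigl(Z(t)+\eta Y(t)\bigr).
\end{equation}
Now $A(t)\le I(t)+\gamma\int_0^tI$. Use~\eqref{eq:close} and~\eqref{eq:kernel}, and then $\sqrt E\le\eps+E/\eps$ and~\eqref{eq:energy}:
\begin{align*}
\av{\psi^2A}(t)&\le CZ(t)+\frac C\eps Z(t_0)+\int_{t_0}^t\bigl(k+C(f+2\eta)+C\sqrt E\bigr)Z\\
&\le(k+C\eps)Y(t)+\frac C\eps Z(t).
\end{align*}
Consequently,
\begin{equation}\label{eq:lower}
\dot Z/Z\ge f-(k+C\eps)Y-CZ/\eps-C\delta\dot b\qquad(t\ge t_0).
\end{equation}
The last two terms in each of~\eqref{eq:upper} and~\eqref{eq:lower} have integral $O(\eps)$, because $\int(Z+\Pi)\le Ca$ and $\int\dot b\le1$.

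At time $t_0$, \eqref{eq:early} and~\eqref{eq:profile} give $\av{|I-\Pi\phi|}\le C\eps\Pi$. Since $\kappa\av{p\phi}=Q^{-1/2}$, it follows that $\theta\sqrt Q=(1+O(\eps))\Pi$ and $\av{|z-y|}\le C\eps$ at that time. Hence $Z(t_0)=(1+O(\eps))\Pi(t_0)$. Lemma~\ref{lem:compare}(b) yields
\begin{equation}\label{eq:cumulative}
Y^*(t)\le(1+C\eps)Y(t)\qquad(t_0\le t\le T).
\end{equation}

\medskip\noindent\emph{Step 4: from $Z$ to prevalence.}
Let $[t,t+w]\subset[0,T]$. On this window, $x,y,\phi$ and $r$ vary by $O(\delta w)=O(\eps^7)$. We claim that, for any fixed $C_1=C_1(M)$,
\begin{equation}\label{eq:rigid}
\int_t^{t+w}(\sigma+E)\le C_1\quad\Longrightarrow\quad\av{|S(\tau)-x(t)|}\le C\eps^3\quad\text{for }\tau\in[t+\tfrac w2,t+w].
\end{equation}
Choose $t_1\in[t,t+w/2]$ with $\sigma(t_1)\le2C_1/w$. Since $\dot\sigma\le\delta$, we have $\av{S(\tau)}=\av{x(t)}+O(\eps^6)$ on $[t_1,t+w]$. Each $S_i$ is nonincreasing, so $\av{|S(\tau)-S(t_1)|}=O(\eps^6)$ there. Now take the time average of~\eqref{eq:z} over $[t_1,t+w]$. The average of $\sqrt E$ is $O(\eps^3)$, and $\av{|\log z|}\le C$ at both endpoints. By~\eqref{eq:close} and~\eqref{eq:eigen},
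\[
\Bigl\langle\Bigl|S(t_1)-\frac{\bar g}{r(t)}x(t)\Bigr|\Bigr\rangle\le C\eps^3,
\]
where $\bar g$ is the time average of $g$. Comparing the totals $\av{S(t_1)}$ and $\av{x(t)}\ge c$ gives $\bar g/r(t)=1+O(\eps^3)$. This proves~\eqref{eq:rigid}.

Put $L(t)=h(t)e^{wf(t)}$. We next show that
\begin{equation}\label{eq:readout}
X(t+w)\ge(1-C\eps)L(t)Z(t).
\end{equation}
Since $\delta w^2\le\eps$, \eqref{eq:gain} gives, for $\tau\in[t,t+w]$,
\begin{equation}\label{eq:window}
Z(\tau)\ge(1-C\eps)Z(t)\exp\Bigl(f(t)(\tau-t)+c\int_t^\tau(\sigma+E)\Bigr).
\end{equation}
As $X\ge cZ$ and $h\le C$, this proves~\eqref{eq:readout} when $\int_t^{t+w}(\sigma+E)$ exceeds a suitable constant $C_1$. Otherwise~\eqref{eq:rigid} applies, and some $t_2\in[t+w-\eps^{-2},t+w]$ has $E(t_2)\le C_1\eps^2$. By~\eqref{eq:close}, $\av{|I(t_2)-Z(t_2)\phi(t)|}\le C\eps Z(t_2)$. Apply Lemma~\ref{lem:linear} from time $t_2$, frozen at $b(t)$, to the solution $\tilde I(\tau)=Z(t_2)e^{f(t)(\tau-t_2)}\phi(t)$. It gives
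\[
X(t+w)\ge\bigl(h(t)-C\eps-C\eps^{-2}\eps^3\bigr)Z(t_2)e^{f(t)(t+w-t_2)}.
\]
With~\eqref{eq:window} at $\tau=t_2$, this proves~\eqref{eq:readout}.

\medskip\noindent\emph{Step 5: conclusion.}
By~\eqref{eq:crude} and~\eqref{eq:profile}, $X^*(t+w)\le(1+C\eps)L(t)\Pi(t)$. The function $L$ is nonincreasing, because $\log h$ is $C$-Lipschitz in $r$ and $w\ge C$. So~\eqref{eq:cumulative} and integration by parts give $\int_{t_0}^{T-w}L\Pi\le(1+C\eps)\int_{t_0}^{T-w}LZ$. With~\eqref{eq:readout},
\[
\int_{t_0+w}^TX^*\le(1+C\eps)\int_{t_0+w}^TX .
\]
Estimate~\eqref{eq:early} covers $[0,t_0+w]$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Keep the notation above, with $T$ the original horizon and $T'=\min(T,T_1)$. We may assume that $\eps$ is small. If $t\le w$, both controls have used at most $\delta w\le\eps^7$ doses, so let $t>w$. By~\eqref{eq:tail}, $t<T'$ and $\int_t^{T'}X^*\ge H_T^*/4$. By~\eqref{eq:crude} and~\eqref{eq:gain}, the derivative of $\log(Z/\Pi)$ on $[0,T']$ is at least $c(\sigma+E)-Ca-C\dot b$. Since $aT\le1$,
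\[
H_T^*\ge H_T\ge\int_t^{T'}X\ge c\,H_T^*\exp\Bigl(c\int_0^t(\sigma+E)\Bigr).
\]
Thus $\int_0^t(\sigma+E)\le C$, and~\eqref{eq:rigid} on $[t-w,t]$ gives $\av{|S(t)-x(t)|}\le C\eps^3$. The claim follows from $V=s-S-A$ and~\eqref{eq:Sstar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $B\one=\beta\one$. By~\eqref{eq:rayleigh} with $y=\one$, the minimizer is $x(b)=s-b\one$. Hence $\Lambda=1$, and every admissible control satisfies $\sigma\ge0$. The vector $y$ is constant across cities and in time, with $\psi^2=\beta$, $h=\beta^{-1/2}$ and $m=1+mp/y$.

Put $\hat Z=hZ$. Since $X=\av\lambda/\beta$, we have $X/\hat Z=\av{e^\xi}e^{-\av{m\xi}}$. The relation $\av{p(z-y)/d}=0$ reads $\av{(m-1)(e^\xi-1)}=0$. It implies $\av{m\xi}\le\av\xi$ and $\av{e^\xi-1}=\av{m(e^\xi-1)}$. By Jensen's inequality and $\log u\le u-1$,
\[
0\le\log(X/\hat Z)\le\av{m(e^\xi-1-\xi)}\le\av{m(e^\xi+e^{-\xi}-2)}\le CE .
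\]
So $Y=\int_0^t\hat Z$ and $U=H_t-Y$ satisfy $0\le\dot U\le CE\hat Z$.

Suppose that $H_T\le H_T^*$. Then the attack rate of $v$ is at most $C$ times that of $v^*$. In particular $\hat Z$ and $Y$ are small, and the bound on $D$ gives $g\ge c$. Insert $\av A=X-X(0)+\gamma H_t$ into~\eqref{eq:identity}. With $F=f+\beta X(0)$, we get
\[
\ddot Y\ge(F-\beta\dot Y-\beta\gamma Y)\dot Y+c\dot U-CU\dot Y .
\]
Let $W=(e^{\beta Y}-1)/\beta$ and $\Psi(W)=\gamma\int_0^W\log(1+\beta u)\,du$. Multiply by $e^{\beta Y}$ and integrate. Since $U$ is nondecreasing and $\hat Z(0)=X(0)$,
\[
\dot W-\int_0^tF\,dW+\Psi(W)\ge X(0)+(c-CW)U\ge X(0).
\]
Under $v^*$ the state stays uniform and $S^*>0$. So $E=U=\sigma=0$, and equality holds. Lemma~\ref{lem:compare}(a) gives $W\ge W^*$, and hence $H_T\ge Y(T)\ge H_T^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
In this proof, constants may depend on all the data except $\iota$, $T$ and the policy.

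\medskip\noindent\emph{Step 1: a subgraph on three cities.}
Some vertex of $G$ has two distinct neighbors. Suppose that no such vertex has an outgoing arc, and fix one of them. Each of its neighbors has an outgoing arc, and so has no other neighbor. Then $G$ is metropolitan, a contradiction. After relabeling, $G$ therefore contains the arc $2\to3$ and one of the arcs $1\to2$, $2\to1$.

\medskip\noindent\emph{Step 2: minimizers that are not nested.}
For now keep only these two arcs, each with weight $1/3$. Take $\beta_1=\beta_2=\beta_3=8\gamma$ and $\beta_j=\gamma$ for $j>3$. Take $s_3=1/4$ and $s_j=1/2$ for $j\ne3$. Let $(b_{ij})$ be the block of $B/(8\gamma)$ on the first three cities. It is stochastic and tridiagonal, with positive adjacent entries and positive principal minors, and $n_2b_{23}=n_3b_{32}$. With $n_1=n_2$, the entry $b_{12}$ does not depend on the populations. Choose them so that $n_3b_{12}>n_2$.

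Let $\Delta$ be the determinant of this block, and let $e$ be the third column of its inverse. Using the row sums,
\[
e_1=\frac{b_{12}b_{23}}\Delta,\qquad
e_3-1=\frac{b_{32}(b_{11}b_{22}-b_{12}b_{21}+b_{11}b_{23})}\Delta=\frac{b_{32}(b_{11}-b_{21})}\Delta .
\]
Thus $0<e_3-1<e_1$. For small $u\ge0$, define on the three cities
\[
y=(1,1,1-u),\qquad \varrho_u=\frac{1-u}{4(1-ue_3)},\qquad x^u=\varrho_u\,\frac{\one-ue}y ,
\]
and leave the other cities unvaccinated. Then $0<x^u\le s$ and $x_3^u=s_3$. On the block, $B(x^uy)=8\gamma\varrho_uy$, so $\rho(x^u)=8\gamma\varrho_u>\gamma$. The argument for~\eqref{eq:cert} applies on the block with $\ell=1$. It shows that $x^u$ is the unique minimizer of $\rho$ for its own budget.

Fix a small $u>0$, and put $x^{(1)}=x^u$ and $x^{(2)}=x^0$. Their budgets satisfy $b_1<b_2$, because $\varrho_u>\varrho_0$. However,
\[
x_1^{(1)}=\tfrac14\bigl(1+u(e_3-1-e_1)+O(u^2)\bigr)<\tfrac14=x_1^{(2)} .
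\]
So city $1$ receives fewer doses under the larger budget. Write $\rho_j=\rho(x^{(j)})>\gamma$. By compactness, there is $\omega>0$ such that every pair $0\le x''\le x'\le s$ with $\av{s-x'}\le b_1$ and $\av{s-x''}\le b_2$ satisfies
\begin{equation}\label{eq:dilemma}
\rho(x')\ge\rho_1+2\omega\qquad\text{or}\qquad\rho(x'')\ge\rho_2+2\omega .
\end{equation}
Now give the remaining arcs of $G$ small positive weights. By uniform continuity, \eqref{eq:dilemma} and $\rho_j>\gamma$ persist for the same vectors $x^{(j)}$, with a smaller $\omega$.

\medskip\noindent\emph{Step 3: two supplies.}
Let $q=2+r_0/\omega$, and define $N$ by $\iota=e^{-3r_0qN}$. For small $\iota$, the supplies
\begin{align*}
D_1(t)&=\min(\delta t,b_1)+\delta(t-N)_+,\\
D_2(t)&=\min(\delta t,b_1)+\min\bigl(\delta(t-N)_+,\,b_2-b_1\bigr)+\delta(t-qN)_+
\end{align*}
are $\delta$-Lipschitz and agree on $[0,N]$. Let $T\ge qN+1$. Every admissible trajectory satisfies
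\begin{equation}\label{eq:twosided}
c\,\iota\,e^{(\rho(S(t))-\gamma)t}\le X(t)\le C\iota\exp\int_0^t\bigl(\rho(S)-\gamma\bigr)\,d\tau .
\end{equation}
The upper bound follows by differentiating $\av{IBI}$ and using~\eqref{eq:rayleigh}. For the lower bound, $S$ is nonincreasing, so $I(t)\ge\iota e^{-\gamma t}\exp(t\diag(S(t))B)\one$. The largest row sum of this nonnegative matrix exponential is at least its spectral radius. By the upper bound, every control produces at most $C\iota^{2/3}$ infections by time $qN+O(1)$.

A planner who knows that the supply is $D_1$ can administer $s-x^{(1)}$ in bounded time, wait until $N$, and then vaccinate all remaining susceptibles in bounded time. A planner who knows that it is $D_2$ can wait until $N$, administer $s-x^{(2)}$ in bounded time, and vaccinate everyone from time $qN$. Both attack rates are at most $C\iota^{2/3}\le\iota^{1/2}$. By~\eqref{eq:twosided}, the respective burdens are at most
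\begin{equation}\label{eq:clairvoyant}
C\iota\,e^{(\rho_1-\gamma)N}\qquad\text{and}\qquad C\iota\,e^{r_0N+(\rho_2-\gamma)qN}.
\end{equation}

For a policy without foresight, $x'=s-V(N)$ is the same under both supplies. Let $x''=s-V(qN)$ under $D_2$. Then~\eqref{eq:dilemma} applies to this pair. These vectors differ from $S(N)$ and $S(qN)$ by $O(\iota^{2/3})$. So either $\rho(S(N))\ge\rho_1+\omega$ under $D_1$, or $\rho(S(qN))\ge\rho_2+\omega$ under $D_2$.

Since $\dot X\ge-\gamma X$, we have $H_T\ge cX(t)$ for $t\le T-1$. Compare the lower bound in~\eqref{eq:twosided} with~\eqref{eq:clairvoyant}. The ratio of the burdens is at least $ce^{\omega N}$ in the first case, and at least $ce^{(\omega q-r_0)N}\ge ce^{\omega N}$ in the second. As $e^{\omega N}=\iota^{-\omega/(3r_0q)}$, the theorem follows.
\end{proof}

\end{document}
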